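# Second-Order Adversarial Sensitivity of Deep Hedging with Kinked Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training of deep hedges uses two budgets: a transport budget $\varepsilon$ that moves market trajectories and a $\phi$-divergence budget $\tau$ that reweights them. Schneider et al. (2026) expand the worst-case loss up to $o(\varepsilon+\sqrt\tau)$ for a fixed sample. We determine it up to $o(\varepsilon^2+\tau)$, for every ground norm and every transport order $p\in(1,\infty)$. The expansion covers growing weighted samples and the piecewise smooth losses generated by ReLU networks, option payoffs and CVaR. For such losses the known smooth second-order formulas fail. The missing term is an explicit surface integral over the kinks, which emerges once $\varepsilon$ is large compared with the inverse effective sample size. We also find the exact worst-case interaction between the two budgets for Lipschitz losses, at all budget sizes. Finally, we compute the second-order gap of the WRAP attack and construct an attack that closes it.

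## 1 Introduction

A deep hedge is a neural trading policy fitted to a sample of market trajectories (Buehler et al., 2019). Since the next market need not resemble the sample, Schneider et al. (2026) train against an adversary who may both move and reweight the trajectories. Their main theorem writes the worst-case loss as the nominal loss plus a gradient penalty and a standard-deviation penalty, up to $o(\varepsilon+\sqrt\tau)$. Their one-step attack, WRAP, attains this value to the same accuracy.

That theorem holds the sample fixed and assumes differentiability at each sampled path. Hedging losses, however, have kinks. Among $N$ paths, the closest typically lies at distance of order $1/N$ from a kink, so a budget such as $\varepsilon=N^{-1/2}$ can push many paths across. This leaves two questions: *how strongly do the two budgets interact*, and *what do the kinks add to the worst-case loss*? Our contributions are as follows.

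**A sharp interaction bound at all budgets.** We find the exact worst-case deviation of the robust value from the sum of its two single-budget effects. The bound needs no differentiability and does not depend on the sample, its weights or the dimension. For small $\tau$ its order is $\varepsilon\sqrt\tau$ if $p\ge2$ and $\varepsilon\tau^{1-1/p}$ if $p<2$.

**Second-order expansion with kinks.** Our main theorem gives the coefficients of $\varepsilon^2$, $\varepsilon\sqrt\tau$ and $\tau$. The first contains a surface integral, with different formulas at convex and concave kinks. To our knowledge this term is new even for pure Wasserstein ambiguity. We also show that the sample-size condition under which it appears is sharp.

**A second-order accurate attack.** We compute the order-$\varepsilon^2$ gap of WRAP. Changing the attack directions near the kinks, and breaking ties by curvature, removes it.

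Closest to our work, Sauldubois (2026) derives higher-order Wasserstein expansions for smooth functionals. Yam and Lau (2026) derive a second-order expansion for a single budget that combines Kullback–Leibler (KL) divergence with quadratic transport. They require a Lipschitz Hessian near the data and describe their coefficient as a heuristic for ReLU networks. For piecewise smooth losses, Gao et al. (2024) bound the first-order Wasserstein remainder but do not identify its coefficient. Appendix A gives further credit, and Appendix C contains the proofs.

## 2 Deep Hedging with Kinked Losses

Let $\Xi\subset\mathbb R^D$ be a compact set of trajectories. We fix the policy parameter $\theta$ and the risk offset $m$, and write
$$L(x)=m+\ell\big(-\mathrm{PnL}(\theta,x)-m\big)$$
for the pathwise loss of an optimized certainty equivalent. Throughout, $L$ is bounded and Borel, and $g=\nabla L$ wherever the gradient exists. The results apply to any $L$ that satisfies the stated assumptions.

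Let $\|\cdot\|$ be any norm, such as the weighted $\ell_p(\ell_\infty)$ path norm of Schneider et al., and let $\|\cdot\|_*$ be its dual. The symbols $|\cdot|$ and $\operatorname{dist}$ are Euclidean. Fix $p\in(1,\infty)$, put $q=p/(p-1)$, and write $s_\pm=\max\{\pm s,0\}$.

### 2.1 The Two-Budget Robust Value

An *entropy function* $\phi:[0,\infty)\to[0,\infty]$ is convex and lower semicontinuous with $\phi(1)=0$. It defines $D_\phi(\nu\|\mu)=\mathbb E_\mu\phi(d\nu/d\mu)$, which is infinite unless $\nu\ll\mu$. It is *locally regular* if it is $C^2$ near $1$ with $\phi''(1)>0$, and then we put $c_\phi=\sqrt{2/\phi''(1)}$.

For a reference law $\mu$, the robust value is
$$V(\varepsilon,\tau)=\sup_{\pi,\pi'\in\mathcal P(\Xi\times\Xi)}\Big\{\int L(y)\,d\pi'(x,y):\ \pi_1=\mu,\ D_\phi(\pi'\|\pi)\le\tau,\ \int\|y-x\|^p\,d\pi'\le\varepsilon^p\Big\}.$$
For a law $\nu$, let $\bar L_\nu$ and $\sigma_\nu$ be the mean and standard deviation of $L$, and let $\Upsilon_\nu=(\mathbb E_\nu\|g\|_*^q)^{1/q}$. A weighted empirical law is written $\mu_w=\sum_{n=1}^Nw_n\delta_{X_n}$, and its effective sample size is $N_{\rm eff}=1/\sum_nw_n^2$.

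### 2.2 Two Sampling Regimes

**Assumption 2.1 (Fixed sample).** The law $\mu=\mu_w$ is fixed, each $X_n$ lies in $\operatorname{int}\Xi$, and $L$ is differentiable at each $X_n$. We set $P=\mu$ and $\Sigma=\emptyset$.

This is the setting in which Schneider et al. prove, for locally regular $\phi$,
$$V(\varepsilon,\tau)=\bar L_\mu+\Upsilon_\mu\varepsilon+c_\phi\sigma_\mu\sqrt\tau+o(\varepsilon+\sqrt\tau).\tag{1}$$
In the second regime the sample may approach the kinks. Let $\mathcal H$ denote $(D-1)$-dimensional Hausdorff measure.

**Assumption 2.2 (Kinked loss and continuous market law).**

(i) There are compact sets $\Sigma_0\subset\Sigma\subset\mathbb R^D$ such that $\Sigma$ is a finite union of Lipschitz images of bounded subsets of $\mathbb R^{D-1}$, $\mathcal H(\Sigma_0)=0$, and $\Sigma\setminus\Sigma_0$ is an embedded $C^2$ hypersurface.

(ii) The loss $L$ is Lipschitz. On each component of $\operatorname{int}\Xi\setminus\Sigma$ it equals one of finitely many functions that are $C^2$ on a neighborhood of $\Xi$.

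(iii) The law $P$ has a continuous density $\rho$ with compact support in $\operatorname{int}\Xi$.

(iv) Either $\mu=P$, in which case we set $N_{\rm eff}=\infty$, or $\mu=\mu_w$ with deterministic weights and independent $X_n$. In the latter case the $X_n$ have densities $\rho_n\le\bar\rho$ supported in a fixed compact subset of $\operatorname{int}\Xi$, and
$$N_{\rm eff}\to\infty,\qquad\Big\|\sum_nw_n\rho_n-\rho\Big\|_\infty\to0.$$

Appendix B verifies (i) and (ii) for ReLU hedges with the payoffs and risk measures used by Schneider et al. Condition (iv) includes i.i.d. sampling and permits nonidentical laws.

Limits are taken along arbitrary sequences with $0<\varepsilon\to0$ and $0\le\tau\to0$. Under Assumption 2.2, the sample size, weights and densities $\rho_n$ may vary along the sequence. For random $\mu$, all limits and the symbols $o$ and $O$ are understood in probability.

## 3 Two-Budget OT–$\phi$ Sensitivity Beyond First Order

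### 3.1 Interaction of the Two Budgets

Define the interaction
$$I(\varepsilon,\tau)=V(\varepsilon,\tau)-V(\varepsilon,0)-V(0,\tau)+V(0,0).$$
Given the two single-budget expansions, (1) says that $I=o(\varepsilon+\sqrt\tau)$. We bound $I$ under the one-sided Lipschitz condition
$$L(y)-L(x)\le K\|y-x\|\quad\text{for $\mu$-a.e. $x$ and all }y\in\Xi,\tag{2}$$
where $K>0$. This holds under either assumption. For a fixed sample, it follows from boundedness and differentiability at the finitely many $X_n$.

Set
$$\Omega_+(\tau)=\sup_a\Big(\mathbb E\big[a(1-1/a)_+^q\big]\Big)^{1/q},\qquad\Omega_-(\tau)=\sup_a\Big(\mathbb E\big[(1-a)_+^q\big]\Big)^{1/q}.$$
The suprema run over random variables $a\ge0$ with $\mathbb Ea=1$ and $\mathbb E\phi(a)\le\tau$. The first integrand is zero at $a=0$.

**Theorem 3.1 (Sharp interaction bound).** *For every entropy function, every law $\mu$ satisfying (2), and all $\varepsilon,\tau\ge0$,*
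$$-K\varepsilon\,\Omega_-(\tau)\le I(\varepsilon,\tau)\le K\varepsilon\,\Omega_+(\tau).$$
*For each choice of $(p,\phi,K,\varepsilon,\tau)$, neither bound can be improved, even for $K$-Lipschitz losses and finitely supported laws on intervals.*

*If $\phi$ is locally regular, then $\Omega_\pm(\tau)\asymp\tau^{1/\max\{2,q\}}$ as $\tau\to0$. For the KL divergence, $\Omega_\pm(\tau)\le(2\tau)^{1/\max\{2,q\}}$ for all $\tau$.*

For KL and $p\ge2$, for example, $|I|\le K\varepsilon\sqrt{2\tau}$ at all budgets. Any pair of single-budget estimates therefore yields a two-budget estimate. Applied to the two first-order formulas, this recovers (1).

### 3.2 Second-Order Approximation

The gain from a small displacement is governed by
$$H(g)=\max_v\Big\{\langle g,v\rangle-\frac{\|v\|^p}p\Big\}=\frac{\|g\|_*^q}q.$$
The maximizers form the subdifferential $\partial H(g)$, and they satisfy $\|v\|^p=\|g\|_*^q$. Where $L$ is twice differentiable, define the *curvature term*
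$$\gamma(x)=\tfrac12\max_{v\in\partial H(g(x))}v^\top\nabla^2L(x)\,v.\tag{3}$$

Now let $z\in(\Sigma\setminus\Sigma_0)\cap\operatorname{int}\Xi$, and choose a unit normal $\mathbf n$ at $z$. Let $g^+$ be the limit of $g$ from the side into which $\mathbf n$ points, and let $g^-$ be the limit from the other side. The two pieces of $L$ agree on $\Sigma$, so $g^+-g^-=j\mathbf n$ for a scalar $j=j(z)$. The kink is convex if $j>0$ and concave if $j<0$.

Put $h(s)=H(g^-+sj\mathbf n)$, a convex Lipschitz function on $[0,1]$. Define the *kink term*
$$\kappa(z)=\begin{cases}\dfrac1{2j}\Big(\displaystyle\int_0^1h'(s)\,ds\Big)^2,&j>0,\\[2ex]\dfrac1{2j}\displaystyle\int_0^1h'(s)^2\,ds,&j<0,\end{cases}\tag{4}$$
and $\kappa(z)=0$ if $j=0$. This does not depend on the orientation of $\mathbf n$. Finally, set
$$\Gamma=\mathbb E_P\gamma+\int_\Sigma\kappa\rho\,d\mathcal H,\qquad C_\times=\frac{c_\phi\operatorname{Cov}_P(L,\|g\|_*^q)}{q\,\sigma_P\Upsilon_P^{q-1}},\qquad C_\phi=-\frac{\phi'''(1)}{3\phi''(1)^2}\,\frac{\mathbb E_P(L-\bar L_P)^3}{\sigma_P^2}.$$
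The surface integral is zero under Assumption 2.1.

**Theorem 3.2 (Joint second-order approximation).** *Let $\phi$ be locally regular, let Assumption 2.1 or 2.2 hold, and suppose $\sigma_P,\Upsilon_P>0$.*

*(a) The interaction satisfies $I(\varepsilon,\tau)=C_\times\varepsilon\sqrt\tau+o(\varepsilon\sqrt\tau)$.*

*(b) Suppose also that $\phi$ is $C^3$ near $1$. Under Assumption 2.1, suppose that $L$ is twice differentiable at each $X_n$. Under Assumption 2.2, suppose that $N_{\rm eff}\,\varepsilon\to\infty$. Then*
$$\boxed{V(\varepsilon,\tau)=\bar L_\mu+\Upsilon_\mu\varepsilon+c_\phi\sigma_\mu\sqrt\tau+\frac{\Gamma}{\Upsilon_P^{2q-2}}\,\varepsilon^2+C_\times\varepsilon\sqrt\tau+C_\phi\tau+o(\varepsilon^2+\tau).}\tag{5}$$

No relation between $\varepsilon$ and $\tau$ is required. For a fixed sample, part (a) needs no more smoothness than (1). Part (b) allows nonsmooth norms and gradients that vanish on a set of positive probability, as they do for CVaR. It includes the statistical scaling $\varepsilon\asymp N_{\rm eff}^{-1/2}$, $\tau\asymp N_{\rm eff}^{-1}$.

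To describe smaller samples, introduce the two-piece linear model of $L$ at $z$ and its excess gain:
$$\Lambda_z(y)=\langle g^-,y\rangle+j\langle\mathbf n,y\rangle_+,$$
$$\Psi(z,u)=\max_v\Big\{\Lambda_z(u\mathbf n+v)-\Lambda_z(u\mathbf n)-\frac{\|v\|^p}p\Big\}-H(g^{\operatorname{sign}u}),\qquad u\ne0.$$
Lemma C.2 shows that $\int_{\mathbb R}\Psi(z,u)\,du=\kappa(z)$.

**Proposition 3.3 (Sample-size threshold).** *Let Assumption 2.2 hold with i.i.d. paths of law $P$ and uniform weights. Let $\phi$, $\sigma_P$ and $\Upsilon_P$ be as in Theorem 3.2(b), but suppose $N\varepsilon\Upsilon_P^{1-q}\to c\in[0,\infty)$. Then (5) holds with the surface integral replaced by a random variable $\mathcal K_N$.*

*If $c=0$, then $\mathcal K_N\to0$. If $c>0$, then $\mathcal K_N$ converges in distribution to $c^{-1}\sum\Psi(z,u)$, summed over a Poisson process of intensity $c\rho(z)\,\mathcal H(dz)\,du$.*

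The Poisson limit is nonconstant whenever the surface integral is nonzero. Hence the condition $N_{\rm eff}\,\varepsilon\to\infty$ cannot be weakened in general.

### 3.3 Second-Order Adversarial Construction

Let $\mu=\mu_w$. We keep the WRAP weights $\widehat w_n=w_n\big(1+\alpha_\tau(L(X_n)-\bar L_\mu)\big)$, where $\alpha_\tau\ge0$ is the largest value for which they are nonnegative and within the divergence budget. Given directions $v_n$, define
$$\widehat t=\varepsilon\Big(\sum_n\widehat w_n\|v_n\|^p\Big)^{-1/p},\qquad\widehat\eta=\sum_n\widehat w_n\,\delta_{X_n+\widehat tv_n}.\tag{6}$$
WRAP takes $v_n=v(g(X_n))$ for a Borel selection $v(g)\in\partial H(g)$.

The *kink-aware* directions are defined as follows. Set
$$b=(pK)^{q-1},\qquad R=1+\max\{|v|:\|v\|\le b\},\qquad\bar t=\varepsilon\Upsilon_\mu^{1-q}.$$
If $\Sigma\ne\emptyset$, let $z_n$ be a point of $\Sigma$ nearest to $X_n$. When $|X_n-z_n|\le R\bar t$ and $z_n\notin\Sigma_0$, choose
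$$v_n\in\arg\max_v\Big\{\Lambda_{z_n}\Big(\frac{X_n-z_n}{\bar t}+v\Big)-\frac{\|v\|^p}p\Big\}.\tag{7}$$
Otherwise let $v_n$ be a maximizer in (3) at $X_n$. At a convex kink, (7) compares two gradient steps. At a concave kink, it is a concave maximization.

To quantify the gap of WRAP, put
$$\widehat\gamma=\tfrac12v(g)^\top\nabla^2L\,v(g),\qquad\widehat\kappa=\frac j2\Big(\langle\mathbf n,v(g^-)\rangle_+^2+\langle\mathbf n,v(g^+)\rangle_-^2\Big).$$

**Theorem 3.4 (Second-order accuracy of the adversary).** *Under the hypotheses of Theorem 3.2(b) with $\mu=\mu_w$, both attacks are feasible with probability tending to one.*

*(a) The kink-aware attack satisfies $V(\varepsilon,\tau)-\mathbb E_{\widehat\eta}L=o(\varepsilon^2+\tau)$.*

*(b) Suppose $H$ is differentiable at $g^\pm(z)$ for $\rho\,d\mathcal H$-a.e. $z$ with $j(z)\ne0$. Then WRAP satisfies*
$$V(\varepsilon,\tau)-\mathbb E_{\widehat\eta}L=\frac{\varepsilon^2}{\Upsilon_P^{2q-2}}\Big(\mathbb E_P[\gamma-\widehat\gamma]+\int_\Sigma(\kappa-\widehat\kappa)\rho\,d\mathcal H\Big)+o(\varepsilon^2+\tau),$$
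*and both integrands are nonnegative almost everywhere.*

For the Euclidean norm, $H$ is differentiable everywhere. For the weighted path norm, it is differentiable at zero and at every vector with no zero coordinate.

## 4 Examples

**A single hinge.** Let $D=1$, $\|\cdot\|=|\cdot|$, $p=2$ and $L(x)=x_+$. Let $\mu=P$ with $\beta=P(X>0)>0$. Then $j=1$, $h(s)=s^2/2$ and $\kappa(0)=1/8$, so
$$V(\varepsilon,0)=\mathbb E_PX_++\varepsilon\sqrt\beta+\frac{\rho(0)}{8\beta}\,\varepsilon^2+o(\varepsilon^2).$$
The smooth formula, applied with the almost-everywhere Hessian, gives coefficient zero.

Smoothing the kink first also gives the wrong value. For softplus approximations $L_\delta\to L$, the curvature term $\frac12\int L_\delta''(L_\delta')^2\rho$ tends to $\rho(0)/6$, whereas the true value of $\Gamma$ is $\rho(0)/8$.

**The CVaR threshold.** Let $L=m+(Y-m)_+/(1-\alpha)$ with $Y=-\mathrm{PnL}$. Consider a point of $\{Y=m\}$ near which $Y$ is $C^2$ with nonzero gradient. There $g^-=0$ and $g^+=\nabla Y/(1-\alpha)$, so
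$$\kappa=\frac{\|\nabla Y\|_*^{2q}}{2q^2(1-\alpha)^{2q-1}|\nabla Y|}>0,\qquad\widehat\kappa=0.$$
If $\rho>0$ at one such point, the gap coefficient in Theorem 3.4(b) is strictly positive. WRAP leaves paths just below the threshold in place because their gradient is zero. The kink-aware attack moves them into the tail.

## 5 Conclusion

The second-order robust value has four ingredients: curvature, kinks, the covariance between loss and sensitivity, and skewness. An adversary with one weight and one displaced path per observation attains it. At all budget sizes, the interaction between transport and reweighting obeys a sharp bound that is independent of the sample.

**Limitations and Future Research.** Theorem 3.2 assumes $\sigma_P,\Upsilon_P>0$ and a hedge fixed independently of the sample. Only Theorem 3.1 is uniform over hedges, given a common constant $K$. Assumption 2.2 requires a density in all perturbed coordinates, so deterministic coordinates such as the initial price must be held fixed. The kink-aware attack requires a projection onto $\Sigma$ and a maximizer in (3), and we make no claim about their computational cost.

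## Appendix A: Extended Related Work

*Single-budget sensitivity.* First-order Wasserstein formulas appear in Bartl et al. (2021) and Gao et al. (2024). Second-order terms for smooth losses appear in Blanchet et al. (2022) and Sauldubois (2026). Gao et al. observe that samples near a kink affect the remainder at second order, and they bound this effect. The skewness coefficient $C_\phi$ is known from Lam (2016) and He and Lam (2021). We prove it in Lemma C.1 because we need uniformity in the reference law.

*Joint perturbations.* The ambiguity set, the reduction (8) for empirical laws, and the linear tilt are from Schneider et al. (2026). They build on the construction of Blanchet et al. (2023) and the transport attack of He et al. (2025). Theorem 6 of Yam and Lau (2026) already contains curvature, covariance and skewness terms for KL and quadratic transport, when the loss is smooth near the data. What (5) adds is the kink term, growing samples, independent budgets, and general $p$, $\phi$ and ground norms.

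*Tools.* For $q=2$, the functionals defining $\Omega_\pm$ are Marton's weak transport costs, and their bound by relative entropy is her inequality (Marton, 1996). The function $L+G_t$ below is the classical Hopf–Lax transform. The two cases in (4) correspond to the shock and the rarefaction of the associated Hamilton–Jacobi equation.

## Appendix B: Regularity of Hedging Losses

Suppose the network inputs and tradable prices are real analytic on a connected open neighborhood $O$ of $\Xi$. This permits log-price inputs. Consider the locally Lipschitz functions on $O$ that agree at each point with one of finitely many analytic functions on $O$. This class is closed under sums, products, positive parts and exponentiation. It therefore contains $L$ for ReLU networks, European or Asian calls, proportional transaction costs, and CVaR, mean–CVaR or entropic risk.

Let $L^1,\dots,L^M$ be the distinct analytic functions associated with $L$. Let $B\subset O$ be a finite union of closed balls covering $\Xi$, and set
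$$\Sigma=B\cap\bigcup_{i\ne k}\{L^i=L^k\}.$$
On a component of $\operatorname{int}\Xi\setminus\Sigma$, the sets $\{L=L^i\}$ form a finite partition into relatively closed sets, so only one is nonempty. Also, $L$ is Lipschitz on the compact set $\Xi$. This gives Assumption 2.2(ii).

The set $\Sigma$ is compact and semianalytic, of dimension at most $D-1$. Such a set has a finite stratification into analytic manifolds, in which the frontier of each stratum is a union of lower-dimensional strata. It is also an analytic image of a compact manifold of the same dimension (Bierstone and Milman, 1988, Section 2 and Theorem 0.1). Taking $\Sigma_0$ to be the union of the strata of dimension below $D-1$ gives Assumption 2.2(i).

## Appendix C: Proofs

### C.1 Exact Reduction and the Interaction Bound

For a law $\nu$, define the transport premium as a supremum over Markov kernels $k$ on $\Xi$:
$$\Pi_\nu=\sup_k\Big\{\iint\big(L(y)-L(x)\big)\,k(x,dy)\,\nu(dx):\ \iint\|y-x\|^p\,k(x,dy)\,\nu(dx)\le\varepsilon^p\Big\}.$$
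Then
$$V(\varepsilon,\tau)=\sup_{D_\phi(\nu\|\mu)\le\tau}\{\mathbb E_\nu L+\Pi_\nu\}.\tag{8}$$
Indeed, a feasible $\pi'$ disintegrates as $\nu\otimes k$, and conditional Jensen gives $D_\phi(\nu\|\mu)\le D_\phi(\pi'\|\pi)$. Conversely, the pair $\pi=\mu\otimes k$, $\pi'=\nu\otimes k$ has divergence exactly $D_\phi(\nu\|\mu)$.

**Proof of Theorem 3.1.** *The bounds.* Let $\nu=a\mu$ be feasible in (8), and let $k$ be feasible for $\Pi_\nu$. Under $\mu$, apply $k$ with probability $\min\{1,a(x)\}$ and otherwise stay at $x$. The mass to which $k$ is applied is at most $\nu$, so the new kernel is feasible for $\Pi_\mu$. By (2) and Hölder's inequality, the gain lost is at most
$$K\iint(1-1/a)_+\|y-x\|\,k(x,dy)\,\nu(dx)\le K\varepsilon\big(\mathbb E_\nu(1-1/a)_+^q\big)^{1/q}.$$
Thus $\Pi_\nu-\Pi_\mu\le K\varepsilon\Omega_+(\tau)$. Similarly, take a kernel feasible for $\Pi_\mu$ and apply it under $\nu$ with probability $\min\{1,1/a\}$. This gives
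$$\Pi_\mu-\Pi_\nu\le K\varepsilon\big(\mathbb E_\mu(1-a)_+^q\big)^{1/q}\le K\varepsilon\Omega_-(\tau).$$
By (8),
$$-K\varepsilon\Omega_-(\tau)\le V(\varepsilon,\tau)-V(0,\tau)-\Pi_\mu\le K\varepsilon\Omega_+(\tau).$$
As in Schneider et al., a zero divergence budget means no reweighting, so $V(\varepsilon,0)=\bar L_\mu+\Pi_\mu$ and the middle expression is $I$. This reading is automatic when $1$ is the only zero of $\phi$, in particular for locally regular $\phi$. For other entropy functions we adopt it as the convention at $\tau=0$, also in $\Omega_\pm$.

*Sharpness.* Finitely valued $a$ suffice in the definitions of $\Omega_\pm$. To see this, condition $a$ on increasing finite partitions that generate it, and use Jensen's inequality, martingale convergence and Fatou's lemma. So let $a\not\equiv1$ take values $a_n$ with probabilities $w_n$, and let $\varepsilon>0$. Put $X_n=nM$ for a large $M$, and let $\Xi$ be a sufficiently large interval.

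For the upper bound, take $d_n$ proportional to $(1-1/a_n)_+^{q-1}$ with $\sum w_na_nd_n^p=\varepsilon^p$. Set
$$L(y)=K\sum_n\big(d_n-|y-X_n-d_n|\big)_+.$$
For $M>4\max d_n$, this loss is $K$-Lipschitz and vanishes at every $X_n$, so $V(0,\tau)=V(0,0)=0$. Reweighting by $a$ and moving $X_n$ to $X_n+d_n$ gives $V(\varepsilon,\tau)\ge K\sum w_na_nd_n$.

A move from $X_n$ shorter than $M/2$ gains at most $Kd_n$. By Markov's inequality, longer moves carry mass at most $(2\varepsilon/M)^p$. Hence $V(\varepsilon,0)\le K\sum w_nd_n+O(M^{-p})$, and
$$\liminf_{M\to\infty}I\ge K\sum_nw_n(a_n-1)d_n=K\varepsilon\big(\mathbb E[a(1-1/a)_+^q]\big)^{1/q}.$$

For the lower bound, take $d_n$ proportional to $(1-a_n)_+^{q-1}$ with $\sum w_nd_n^p=\varepsilon^p$. Set $L(y)=-K\sum_n(d_n-|y-X_n|)_+$. Transport alone reaches the maximal loss $0$, so $V(\varepsilon,\tau)=V(\varepsilon,0)=0$. Therefore
$$I=V(0,0)-V(0,\tau)\le-K\sum_nw_n(1-a_n)d_n=-K\varepsilon\big(\mathbb E(1-a)_+^q\big)^{1/q}.$$

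*The rates.* Local regularity and convexity give a constant $c>0$ with
$$\phi(a)\ge c\,\frac{(a-1)^2}{\max\{1,a\}}\qquad\text{for all }a\ge0.$$
For KL, $c=1/2$ works because $\phi''(s)=1/s$. Hence $\mathbb E[a(1-1/a)_+^2]$ and $\mathbb E(1-a)_+^2$ are at most $\tau/c$. For $q\le2$, Jensen's inequality gives $\Omega_\pm\le(\tau/c)^{1/2}$. For $q>2$, both positive parts are at most $1$, which gives $\Omega_\pm\le(\tau/c)^{1/q}$.

For the reverse bounds, let $a$ equal $1+\delta$ and $1-\delta$ with probability $r$ each, and $1$ otherwise. For small $\delta$, the divergence has order $r\delta^2$ and both functionals have order $r^{1/q}\delta$. Take either $r=1/2$ and $\delta\asymp\sqrt\tau$, or $\delta$ fixed and $r\asymp\tau$. ∎

### C.2 Uniform Reweighting Expansion

**Lemma C.1.** *Let $\phi$ be locally regular. The following holds as $\tau\to0$, uniformly over random variables $Z$ with mean $0$, variance $1$ and a common bound on $|Z|$.*

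*There is a maximizer $a$ of $\mathbb E[aZ]$ subject to $a\ge0$, $\mathbb Ea=1$ and $\mathbb E\phi(a)\le\tau$ such that*
$$\|a-1-c_\phi\sqrt\tau Z\|_\infty=o(\sqrt\tau).\tag{9}$$
*The largest feasible linear tilt $a=1+\alpha Z$ also satisfies (9). If $\phi$ is $C^3$ near $1$, then both satisfy*
$$\mathbb E[aZ]=c_\phi\sqrt\tau-\frac{\phi'''(1)}{3\phi''(1)^2}\,\mathbb E[Z^3]\,\tau+o(\tau).\tag{10}$$

*Proof.* Assume $\tau>0$, and write $\phi_2=\phi''(1)$. Since $\phi'(1)=0$, the local inverse $\psi=(\phi')^{-1}$ satisfies $\psi(s)=1+s/\phi_2+o(s)$.

For small $\alpha\ge0$, monotonicity gives a unique $\beta=O(\alpha)$, continuous in $\alpha$, such that $a=\psi(\alpha Z-\beta)$ has mean $1$. Linearizing this condition gives $\beta=o(\alpha)$. Hence, uniformly,
$$a=1+\alpha Z/\phi_2+o(\alpha),\qquad\mathbb E\phi(a)=\alpha^2/(2\phi_2)+o(\alpha^2).$$
By continuity, some $\alpha\sim\sqrt{2\phi_2\tau}$ gives $\mathbb E\phi(a)=\tau$, and this $a$ satisfies (9). It is optimal, because every feasible $a'$ obeys
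$$0\ge\mathbb E[\phi(a')-\phi(a)]\ge\mathbb E[\phi'(a)(a'-a)]=\alpha\,\mathbb E[Z(a'-a)].$$
For the linear tilt, $\mathbb E\phi(1+\alpha Z)=\phi_2\alpha^2/2+o(\alpha^2)$ is increasing in $\alpha\ge0$. So for small $\tau$ it also exhausts the budget and satisfies (9).

If $\phi$ is $C^3$, then $\psi$ is $C^2$, and the error $o(\alpha)$ in $a$ improves to $O(\alpha^2)$. For either density, write $a-1=MZ+r$ with $M=\mathbb E[aZ]$. Then $r$ is orthogonal to $Z$ and $\mathbb Er^2=O(\tau^2)$. Taylor's formula and (9) give
$$\tau=\tfrac12\phi_2M^2+\tfrac16\phi'''(1)\,c_\phi^3\,\tau^{3/2}\,\mathbb EZ^3+o(\tau^{3/2}).$$
Solving for $M>0$ yields (10). ∎

### C.3 The Pathwise Transport Gain

For $t>0$, put
$$G_t(x)=\sup_{y\in\Xi}\Big\{L(y)-L(x)-\frac{\|y-x\|^p}{pt^{p-1}}\Big\},\qquad J_\nu(t)=\frac{\varepsilon^p}{pt^{p-1}}+\mathbb E_\nu G_t.$$
For a bounded measurable loss and $\varepsilon>0$, Wasserstein strong duality (Gao and Kleywegt, 2023, Theorem 1) states that
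$$\Pi_\nu=\inf_{t>0}J_\nu(t).\tag{11}$$
Here the usual multiplier is $\lambda=t^{1-p}/p$, and $J_\nu$ is a convex function of $\lambda$. The value $\lambda=0$ may be omitted, since the dual objective at $\lambda$ exceeds its value at $0$ by at most $\lambda\varepsilon^p$.

Under Assumption 2.1, let $S$ be the support of $\mu$. Under Assumption 2.2, let $S\subset\operatorname{int}\Xi$ be a fixed compact neighborhood of the supports in (iii) and (iv), and let $K$ be a Lipschitz constant of $L$. On $S$ we have $0\le G_t\le tK^q/q$, and $\|g\|_*\le K$ wherever $g$ exists. In particular, $\partial H(g)\subset\{\|v\|\le b\}$.

By (2), a point $y=x+tv$ with $\|v\|>b$ gives a negative value in the supremum defining $G_t(x)$. Thus, for small $t$ and $x\in S\setminus\Sigma$,
$$G_t(x)=tH(g(x))+e_t(x),\qquad e_t(x)=\sup_{\|v\|\le b}e_t(x,v),\tag{12}$$
where
$$e_t(x,v)=L(x+tv)-L(x)-t\|v\|^p/p-tH(g(x)).$$

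**Lemma C.2.** *(i) If $L$ is differentiable at $x$, then $e_t(x)=o(t)$. If it is twice differentiable there, then $e_t(x)=\gamma(x)t^2+o(t^2)$.*

*(ii) Under Assumption 2.2, for $z\in(\Sigma\setminus\Sigma_0)\cap\operatorname{int}S$ and $u\ne0$,*
$$e_t(z+tu\mathbf n)/t\to\Psi(z,u),\qquad\int_{\mathbb R}\Psi(z,u)\,du=\kappa(z).$$

*Proof.* (i) The first claim follows from the first-order expansion of $L$ and the definition of $H$. For the second, uniformly in $\|v\|\le b$,
$$e_t(x,v)=t\big[\langle g,v\rangle-\|v\|^p/p-H(g)\big]+\tfrac12t^2v^\top\nabla^2L(x)v+o(t^2).\tag{13}$$
The bracket is continuous and nonpositive, and it vanishes exactly on $\partial H(g)$. Choosing $v\in\partial H(g)$ gives $\liminf e_t(x)/t^2\ge\gamma(x)$.

Now choose $v_t$ within $t^3$ of the supremum. The bracket at $v_t$ must tend to zero, so all cluster points of $v_t$ lie in $\partial H(g)$. Dropping the bracket gives the matching upper bound.

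(ii) Uniformly for $z$ in compact subsets of $(\Sigma\setminus\Sigma_0)\cap\operatorname{int}\Xi$,
$$L(z+y)=L(z)+\Lambda_z(y)+O(|y|^2).\tag{14}$$
To see this, expand the piece of $L$ on the side containing $z+y$. That side differs from the one indicated by the sign of $\langle\mathbf n,y\rangle$ only if $|\langle\mathbf n,y\rangle|=O(|y|^2)$. In that case the two linear parts differ by $O(|y|^2)$.

Also $g(z+tu\mathbf n)\to g^{\operatorname{sign}u}$. Since $\Lambda_z$ is $K$-Lipschitz, the maximum defining $\Psi$ may be restricted to $\|v\|\le b$. Since it is positively homogeneous, (14) gives the stated limit.

It remains to integrate $\Psi$. If $j=0$, then $\Psi=0$.

If $j>0$, then $\Lambda_z=\max\{\langle g^-,\cdot\rangle,\langle g^+,\cdot\rangle\}$. Exchanging the two maxima gives
$$\Psi(z,u)=\begin{cases}(h(1)-h(0)+ju)_+,&u<0,\\(h(0)-h(1)-ju)_+,&u>0.\end{cases}$$
The integral is $(h(1)-h(0))^2/(2j)$.

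If $j<0$, then $\Lambda_z=\min_{s\in[0,1]}\langle g^-+sj\mathbf n,\cdot\rangle$. The resulting objective is continuous, concave in $v$ and affine in $s$, on compact convex sets. With $y=|j|u$, the minimax theorem gives
$$\Psi(z,u)=\min_{s\in[0,1]}\{h(s)-sy\}+y_+-h(\mathbf 1_{u>0}).$$
Since $h'$ is nondecreasing, this equals
$$\Psi(z,u)=\begin{cases}\min_s\int_0^s(h'-y)=-\int_0^1(y-h'(s))_+\,ds,&u<0,\\[1ex]\min_s\int_s^1(y-h')=-\int_0^1(h'(s)-y)_+\,ds,&u>0.\end{cases}$$
Integrating in $y$ over the two half-lines gives $-\frac12\int_0^1(h')_-^2$ and $-\frac12\int_0^1(h')_+^2$. As $du=dy/|j|$, the total is $\frac1{2j}\int_0^1(h')^2$. ∎

### C.4 Averaging Near the Kinks

Assumption 2.2 holds in this subsection. Write $E^r=\{x:\operatorname{dist}(x,E)\le r\}$. For a compact set that is rectifiable as in Assumption 2.2(i), the Minkowski content equals the Hausdorff measure (Federer, 1969, Theorem 3.2.39):
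$$\operatorname{vol}(\Sigma^r)/(2r)\to\mathcal H(\Sigma)<\infty\qquad\text{as }r\to0.\tag{15}$$

**Lemma C.3.** *We have*
$$\lim_{\delta\to0}\limsup_{r\to0}r^{-1}\operatorname{vol}(\Sigma^r\cap\Sigma_0^\delta)=0.\tag{16}$$
*Moreover, let $F_t$ be uniformly bounded Borel functions with $F_t(z+tu\mathbf n)\to F(z,u)$ for $\rho\,d\mathcal H\,du$-a.e. $(z,u)$. Then, for every $A>0$,*
$$\frac1t\int_{\Sigma^{At}}F_t\rho\,dx\to\int_\Sigma\int_{-A}^AF(z,u)\,du\,\rho(z)\,\mathcal H(dz).\tag{17}$$

*Proof.* Choose a continuous $\chi:\mathbb R^D\to[0,1]$ that vanishes on $\Sigma_0^\delta$ and equals $1$ outside $\Sigma_0^{2\delta}$. For small $t$, the tubular neighborhood theorem gives unique coordinates $x=z+tu\mathbf n$, $|u|\le A$, on $\Sigma^{At}\cap\operatorname{supp}\chi$. In these coordinates $dx=t(1+O(t))\,du\,\mathcal H(dz)$. Bounded convergence proves (17) with $\chi\rho$ in place of $\rho$.

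The same coordinates give $(2r)^{-1}\int_{\Sigma^r}\chi\to\int_\Sigma\chi\,d\mathcal H$. Subtracting this from (15),
$$\frac1{2r}\int_{\Sigma^r}(1-\chi)\,dx\to\int_\Sigma(1-\chi)\,d\mathcal H\le\mathcal H(\Sigma\cap\Sigma_0^{2\delta}).$$
The right side tends to $\mathcal H(\Sigma_0)=0$ as $\delta\to0$. This proves (16) and removes the cutoff from (17). ∎

Set
$$t_*=\varepsilon\Upsilon_P^{1-q},\qquad U=S\cap\Sigma^{2Rt_*}.$$
By (15) and the density bound, $\mu(U)$ has expectation $O(\varepsilon)$. Markov's inequality gives $\mu(U)=O(\varepsilon)$. For a random sample and a bounded Borel function $F$, independence gives
$$\mathbb E[\mathbb E_\mu F]=\int F\sum_nw_n\rho_n\,dx,\qquad\operatorname{Var}(\mathbb E_\mu F)\le\frac{\bar\rho}{N_{\rm eff}}\int_SF^2\,dx.\tag{18}$$
In particular, $\mathbb E_\mu F\to\mathbb E_PF$ for each fixed $F$. Since $\Sigma$ is Lebesgue null, $\mu(\Sigma)=0$ almost surely.

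**Lemma C.4.** *Let $f_t$, for small $t\ge0$, be Borel functions on $S\setminus\Sigma$ with the following properties.*

1. *$f_0=0$ and $|f_t-f_{t'}|\le C|t-t'|$.*
2. *$|f_t|\le Ct^2$ outside $\Sigma^{Rt}$, and $f_t/t^2\to\gamma_f$ pointwise.*
3. *$f_t(z+tu\mathbf n)/t\to\Psi_f(z,u)$ for $\rho\,d\mathcal H\,du$-a.e. $(z,u)$.*

*Then $\sup_{t\le2t_*}\mathbb E_\mu|f_t|=O(\varepsilon^2)$. For every possibly random $t$ with $t/t_*\to1$,*
$$\mathbb E_\mu f_t=t_*^2\,\mathbb E_P\gamma_f+\mathbb E_\mu[\mathbf 1_Uf_{t_*}]+o(\varepsilon^2).\tag{19}$$
*If $N_{\rm eff}\,\varepsilon\to\infty$, then also*
$$\mathbb E_\mu[\mathbf 1_Uf_{t_*}]=t_*^2\int_\Sigma\int_{\mathbb R}\Psi_f(z,u)\,du\,\rho(z)\,\mathcal H(dz)+o(\varepsilon^2).\tag{20}$$

*Proof.* For $t\le2t_*$, we have $|f_t|=O(\varepsilon)$ on $U$ and $|f_t|=O(\varepsilon^2)$ on $S\setminus U$. This proves the first claim.

The function $\mathbf 1_{S\setminus U}\sup_{0<t\le2t_*}|f_t/t^2-\gamma_f|$ is bounded by $2C$ and tends to zero pointwise. Dominated convergence, the density bound and Markov's inequality show that its $\mu$-mean tends to zero. Also $\mathbb E_\mu[\mathbf 1_{S\setminus U}\gamma_f]\to\mathbb E_P\gamma_f$. On $U$, replacing $t$ by $t_*$ changes the mean by at most $C|t-t_*|\mu(U)=o(\varepsilon^2)$. This proves (19).

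By (18), the variance of $t_*^{-2}\mathbb E_\mu[\mathbf 1_Uf_{t_*}]$ is at most
$$\frac{\bar\rho\,C^2\operatorname{vol}(U)}{N_{\rm eff}\,t_*^2}=O\Big(\frac1{N_{\rm eff}\,\varepsilon}\Big)\to0.$$
Its expectation differs from $t_*^{-2}\int_Uf_{t_*}\rho$ by $O(\|\sum_nw_n\rho_n-\rho\|_\infty)$. Neither error occurs if $\mu=P$. Now apply (17) with $F_t=f_t/t$ and $A=2R$. Property 2 forces $\Psi_f=0$ for $|u|>R$, so (20) follows. ∎

The family $f_t=e_t$ has these three properties, with $\gamma_f=\gamma$ and $\Psi_f=\Psi$. Each $e_t(x,v)$ is Lipschitz in $t$, uniformly in $x$ and $\|v\|\le b$. Outside $\Sigma^{Rt}$, all points $x+tv$ lie in one smooth piece. There (13) holds with a uniformly bounded Hessian and a uniform remainder, because the finitely many pieces have uniformly continuous Hessians on $\Xi$. Lemma C.2 supplies the limits.

### C.5 The Joint Expansion

Under Assumption 2.1 we use the same $t_*$ and put $U=\emptyset$.

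**Proof of Theorem 3.2.** *Step 1: the dual minimizer.* In both regimes, Lemmas C.2 and C.4 give
$$\sup_{t\le2t_*}\mathbb E_\mu|e_t|=o(\varepsilon).$$
Let $\nu$ satisfy $\|d\nu/d\mu-1\|_\infty\to0$. By (12), for fixed $s\in(0,2]$,
$$J_\nu(st_*)/\varepsilon\to\Upsilon_P\big(s^{1-p}/p+s/q\big).$$
The limit has a strict minimum at $s=1$. So for each $\delta\in(0,1)$, we have $J_\nu((1\pm\delta)t_*)>J_\nu(t_*)$ with probability tending to one. Convexity in $t^{1-p}$ then shows that $J_\nu$ has a minimizer $t_\nu$ and that $t_\nu/t_*\to1$. Consequently,
$$\mathbb E_\mu\big|G_{t_\nu}-t_*H(g)\big|=o(\varepsilon).\tag{21}$$

*Step 2: the interaction.* Let $Z=(L-\bar L_\mu)/\sigma_\mu$. Since $\sigma_\mu\to\sigma_P>0$, it is uniformly bounded with probability tending to one. Let $\nu_0$ and $\nu_1$ be the optimal reweightings of Lemma C.1 for $L$ and for $L+G_{t_\mu}$, respectively.

As $\|G_{t_\mu}\|_{L^\infty(\mu)}=O(\varepsilon)$, the standardized version of $L+G_{t_\mu}$ differs uniformly from $Z$ by $o(1)$. Hence the densities of both $\nu_0$ and $\nu_1$ satisfy (9) with this $Z$.

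By (8) and (11), $V(\varepsilon,\tau)\ge V(0,\tau)+J_{\nu_0}(t_{\nu_0})$ and $\Pi_\mu\le J_\mu(t_{\nu_0})$. In the other direction, every feasible $\nu$ satisfies
$$\mathbb E_\nu L+\Pi_\nu\le\mathbb E_\nu L+J_\nu(t_\mu)\le\mathbb E_{\nu_1}L+J_{\nu_1}(t_\mu)\le V(0,\tau)+J_{\nu_1}(t_\mu),$$
and $\Pi_\mu=J_\mu(t_\mu)$. Together these give
$$(\mathbb E_{\nu_0}-\mathbb E_\mu)G_{t_{\nu_0}}\le I(\varepsilon,\tau)\le(\mathbb E_{\nu_1}-\mathbb E_\mu)G_{t_\mu}.$$
By (9) and (21), both sides equal
$$c_\phi\sqrt\tau\,t_*\,\mathbb E_\mu[ZH(g)]+o(\varepsilon\sqrt\tau)=C_\times\varepsilon\sqrt\tau+o(\varepsilon\sqrt\tau).$$
This proves (a).

*Step 3: the transport term.* Young's inequality gives
$$\frac{\varepsilon^p}{pt^{p-1}}+\frac{t\,\Upsilon_\nu^q}q\ge\varepsilon\Upsilon_\nu,\qquad\text{with equality at }t=\varepsilon\Upsilon_\nu^{1-q}.\tag{22}$$
Evaluating $J_\mu$ at $t_\mu$ and at $\bar t$ therefore yields
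$$\mathbb E_\mu e_{t_\mu}\le\Pi_\mu-\varepsilon\Upsilon_\mu\le\mathbb E_\mu e_{\bar t}.\tag{23}$$
Both $t_\mu/t_*$ and $\bar t/t_*$ tend to $1$. By Lemmas C.2 and C.4, both sides of (23) equal $\Gamma t_*^2+o(\varepsilon^2)$.

*Step 4: conclusion.* By (10), $V(0,\tau)=\bar L_\mu+c_\phi\sigma_\mu\sqrt\tau+C_\phi\tau+o(\tau)$. Substituting the three expansions into $V(\varepsilon,\tau)=V(0,\tau)+\Pi_\mu+I$ gives (5). ∎

**Proof of Proposition 3.3.** The preceding proof uses $N_{\rm eff}\,\varepsilon\to\infty$ only through (20). By (19) and (23), the expansion therefore holds with $\mathcal K_N=t_*^{-2}\mathbb E_\mu[\mathbf 1_Ue_{t_*}]$.

If $c=0$, the probability that some path lies in $U$ is $O(N\varepsilon)\to0$.

If $c>0$, write $\mathcal K_N=(Nt_*)^{-1}\sum_nW_n$ with $W_n=\mathbf 1_U(X_n)e_{t_*}(X_n)/t_*$. For $\xi\in\mathbb R$, apply (17) to $F_t=\exp(i\xi e_t/t)-1$. Since $Nt_*\to c$,
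$$\mathbb E\exp\Big(i\xi\sum_nW_n\Big)=\Big(1+\int_UF_{t_*}\rho\,dx\Big)^N\to\exp\Big(c\int_\Sigma\int_{\mathbb R}\big(e^{i\xi\Psi}-1\big)\,du\,\rho\,d\mathcal H\Big).$$
This is the characteristic function of the Poisson sum $\sum\Psi(z,u)$. ∎

### C.6 The Two Attacks

**Proof of Theorem 3.4.** *Common estimates.* We work on the event $\bar t\le2t_*$, whose probability tends to one. For either attack, $\|v_n\|\le b$ for all $n$, and $v_n\in\partial H(g(X_n))$ whenever $X_n\notin U$. Hence $\sum_n\widehat w_n\|v_n\|^p\to\Upsilon_P^q$ and $\widehat t/t_*\to1$. The displaced paths therefore lie in $\Xi$ with probability tending to one. By (6), their transport cost is exactly $\varepsilon^p$, so both attacks are feasible.

Let $\widehat\nu=\sum_n\widehat w_n\delta_{X_n}$. The definition of $e_t(x,v)$ gives the identity
$$\mathbb E_{\widehat\eta}L=\mathbb E_{\widehat\nu}L+\frac{\varepsilon^p}{p\,\widehat t^{\,p-1}}+\frac{\widehat t\,\Upsilon_{\widehat\nu}^q}q+\sum_n\widehat w_ne_{\widehat t}(X_n,v_n).$$
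By (22), the two middle terms sum to at least $\varepsilon\Upsilon_{\widehat\nu}$. Equality holds for WRAP, since there $\widehat t=\varepsilon\Upsilon_{\widehat\nu}^{1-q}$. Lemma C.1 gives
$$\mathbb E_{\widehat\nu}L=V(0,\tau)+o(\tau),\qquad\varepsilon\Upsilon_{\widehat\nu}=\varepsilon\Upsilon_\mu+C_\times\varepsilon\sqrt\tau+o(\varepsilon\sqrt\tau).$$
Moreover, $|e_{\widehat t}(X_n,v_n)|$ is $O(\varepsilon)$ on $U$ and $O(\varepsilon^2)$ elsewhere. So replacing $\widehat w_n$ by $w_n$ in the last sum costs $O(\varepsilon^2\sqrt\tau)$. Comparing with (5),
$$0\le V(\varepsilon,\tau)-\mathbb E_{\widehat\eta}L\le\Gamma t_*^2-\sum_nw_ne_{\widehat t}(X_n,v_n)+o(\varepsilon^2+\tau).\tag{24}$$
The second inequality is an equality for WRAP.

*(a) The kink-aware attack.* Outside $U$, (13) gives $e_{\widehat t}(X_n,v_n)=\widehat t^{\,2}\gamma(X_n)+o(\varepsilon^2)$ uniformly. These paths contribute $t_*^2\mathbb E_P\gamma+o(\varepsilon^2)$ to the sum in (24). This settles the fixed-sample case.

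For $X_n\in U$, put
$$\Delta_n=e_{\bar t}(X_n)-e_{\bar t}(X_n,v_n)\in[0,C\varepsilon].$$
Fix $\delta>0$. For small $\varepsilon$ and $X_n\notin\Sigma_0^\delta$, we have $\Delta_n\le C_\delta\varepsilon^2$. If $\operatorname{dist}(X_n,\Sigma)>R\bar t$, this follows from (13). Otherwise $z_n$ is at distance at least $\delta/2$ from $\Sigma_0$. Then by (14), $e_{\bar t}(X_n,\cdot)$ equals $\bar t$ times the objective in (7), up to an additive constant and a uniform error $O_\delta(\varepsilon^2)$.

By (16), the expected mass of $U\cap\Sigma_0^\delta$ is eventually at most $\zeta(\delta)\varepsilon$, where $\zeta(\delta)\to0$ as $\delta\to0$. Markov's inequality now gives $\sum_{X_n\in U}w_n\Delta_n=o(\varepsilon^2)$. Using Lipschitz continuity in $t$, the bound $\mu(U)=O(\varepsilon)$ and (20), we obtain
$$\sum_{X_n\in U}w_ne_{\widehat t}(X_n,v_n)=\mathbb E_\mu[\mathbf 1_Ue_{t_*}]+o(\varepsilon^2)=t_*^2\int_\Sigma\kappa\rho\,d\mathcal H+o(\varepsilon^2).$$
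Thus the right side of (24) is $o(\varepsilon^2+\tau)$.

*(b) WRAP.* Put
$$f_t(x)=e_t\big(x,v(g(x))\big)=L\big(x+tv(g(x))\big)-L(x)-t\big\langle g(x),v(g(x))\big\rangle.$$
By (13), $f_t/t^2\to\widehat\gamma$, which settles the fixed-sample case. Under Assumption 2.2, properties 1 and 2 of Lemma C.4 hold as they do for $e_t$.

For property 3, let $x=z+tu\mathbf n$ and $s=\langle\mathbf n,v(g(x))\rangle$. By (14),
$$f_t(x)/t=j\big[(u+s)_+-u_+-s\mathbf 1_{u>0}\big]+o(1).$$
If $j=0$, the limit is zero. Otherwise, for almost every $z$, the set $\partial H(g^\pm)$ is a singleton, so $v(\cdot)$ is continuous at $g^\pm$. The limit is then
$$\Psi_f(z,u)=\begin{cases}j\big(u+\langle\mathbf n,v(g^-)\rangle\big)_+,&u<0,\\j\big(u+\langle\mathbf n,v(g^+)\rangle\big)_-,&u>0,\end{cases}$$
and its integral over $u$ is $\widehat\kappa(z)$. Lemma C.4 and the equality case of (24) give the stated formula. Finally, $f_t\le e_t$ implies $\widehat\gamma\le\gamma$ and $\widehat\kappa\le\kappa$. ∎
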